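\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{D_{KL}}}
\newcommand{\Rtr}{R_{\rm train}}
\newcommand{\Rte}{R_{\rm test}}

\title{The Information Complexity of Transductive Convex Learning\\ and its Applications}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much information about the train-test split a transductive algorithm must reveal in order to learn a convex Lipschitz problem. With $m$ training points, at least as many test points, $K$ labels and dimension $d$, excess risk $\varepsilon$ costs
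\[
\Theta\left(\frac{\min\{d,\ \varepsilon^{-2}\log K\}}{m\varepsilon^2}\right)
\]
nats, once $m$ exceeds both $\varepsilon^{-2}$ and the numerator by a logarithmic factor. This cost vanishes as $m$ grows, uniformly in the dimension and the number of test points, whereas inductive algorithms must reveal $\Omega(\varepsilon^{-2})$ nats in high dimension. First, we introduce a pseudo-labeling rule that supplies stochastic gradients to any optimizer, including AdaGrad and Adam, at a dimension-free cost per step. Next, we show that it is accurate on convex problems even where mutual information bounds cannot certify this. We then prove a matching lower bound, which also covers transductive supersamples. Lastly, we deduce that the best rate the transductive mutual information bound can certify for convex learning is $m^{-1/3}$ for fixed $K$, and we give applications to semi-supervised learning and graph learning.
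\end{abstract}

\section{Introduction}

A learning algorithm whose output says little about its training data cannot overfit much. This principle gives generalization bounds in terms of mutual information \citep{Xu2017} and conditional mutual information (CMI) \citep{Steinke2020}. Such bounds are useful only if accurate algorithms can in fact reveal little. In stochastic convex optimization, the standard model for studying gradient methods, they cannot. \citet{Livni2023} shows that the mutual information of an accurate learner must grow with the dimension. \citet{Attias2024} show that in high dimension, every learner with excess risk $\varepsilon$ has CMI $\Omega(\varepsilon^{-2})$, however many examples it receives. In this sense, convex learning requires memorization.

These results concern inductive algorithms. In the transductive setting \citep{Vapnik1998}, the algorithm sees the features of a fixed collection of points and the labels of a random subset. \citet{Tang2024} bound the generalization gap in this setting by the mutual information $I(W;Z)$ between the output $W$ and the split $Z$. They also introduce transductive supersamples, which give a CMI version, and they apply their bounds to adaptive optimizers and graph neural networks (GNNs). Their work does not say how small $I(W;Z)$ can be for an accurate algorithm, and it lists lower bounds as a direction for future research. Moreover, their analysis of optimizers perturbs the weights in every coordinate, and undoing this perturbation needs an assumption on the test loss or on its Hessian.

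Two features of their setting make the question different from the inductive one: all features are visible, and the label domain is finite. The algorithm can therefore compute every gradient that any point could produce, although it does not know which ones belong to the true labels. We show that this replaces the dimension $d$ by $\min\{d,\varepsilon^{-2}\log K\}$, and that no further saving is possible. Our contributions are the following.
\begin{itemize}
\item We determine the information complexity of transductive convex learning up to universal constants (Theorem~\ref{main}). The formula is the same for $I(W;Z)$ and for the CMI of transductive supersamples.
\item We give a pseudo-labeling rule for arbitrary first-order optimizers. Its information bound involves no dimension, convexity, smoothness or flatness (Theorem~\ref{opt}).
\item We identify the best excess risk that the transductive mutual information bound can certify for convex problems (Corollary~\ref{cert}).
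\end{itemize}

Section~\ref{related} reviews earlier work, and Section~\ref{prelim} fixes the setting. Section~\ref{results} states the results, Section~\ref{apps} applies them, and Section~\ref{concl} concludes. The proofs are in the appendix.

\section{Related Work}\label{related}

\subsection{Information-theoretic Generalization Theory}
Bounds along an optimization trajectory are developed by \citet{Pensia2018} and \citet{Neu2021}, and supersamples of general size by \citet{Lu2026}. The least information needed for learning is studied for VC classes by \citet{Bassily2018} and \citet{Hanneke2026}. The former already observe that knowing the feature distribution can make the information independent of the domain size. For convex problems, the closest works are the inductive lower bounds of \citet{Livni2023} and \citet{Attias2024}, and the tracing results of \citet{Voitovych2025}. \citet{Yueksel2026} studies a tradeoff between accuracy and loss-difference CMI. Our lower bound uses the fingerprinting method \citep{Bun2014} with the Beta prior of \citet{Steinke2017}.

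\subsection{Private and Replicable Learning with Public Features}
\citet{Hopkins2022} reduce a learnable problem with finitely many labels to a finite list of hypotheses, by running a learner on all labelings of an unlabeled sample. This explains qualitatively why public features help. \citet{Zhang2026} studies replicable classification with a known marginal.

The closest algorithmic work is that of \citet{Ghazi2024}. They extend private multiplicative weights \citep{Hardt2010} to vector queries and obtain label-private convex optimization with polylogarithmic dependence on the number of labels. The idea of answering gradient queries through a distribution over candidate labels is already present there. Their rates contain additional logarithmic factors. They also treat the training features as public, whereas the identity of the training points is exactly what $I(W;Z)$ measures. Making the index part of the private label would introduce a dependence on the number of test points. Our bound has no such dependence and is sharp up to a constant.

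Our sampling distribution is a regularized maximum entropy distribution \citep{Dudik2007}. We pass from stability to information in the manner of \citet{Feldman2018}.

\subsection{Generalization Theory of Transductive Learning}
Complexity-based upper bounds are given by \citet{Yaniv2007} and \citet{Yang2026}, and minimax lower bounds on the risk by \citet{Tolstikhin2016}. The information measures that we study are those of \citet{Tang2024}. We are not aware of earlier matching upper and lower bounds on these measures for convex learning with a given number of labels.

\section{Preliminaries}\label{prelim}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$, $\Vert\cdot\Vert$ for the Euclidean norm, and $\KL$ for the Kullback--Leibler divergence. Logarithms are natural unless a base is shown. For a distribution $Q$ and a vector-valued function $g$, we write $Qg$ for the mean of $g$ under $Q$. The letters $c$, $C$ and $\varepsilon_0$ denote positive universal constants, whose values may change between statements.

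\subsection{Random Splitting Setting for Transductive Learning}
A dataset consists of $n=m+u$ points $s_i=(x_i,y_i)\in\mathcal X\times\mathcal Y$, where $|\mathcal Y|=K\ge2$, $m\ge2$ and $u\ge1$. Let $Z=(Z_1,\dots,Z_n)$ be a uniformly random permutation of $[n]$. An algorithm receives all features and the pairs $(Z_j,y_{Z_j})_{j\le m}$, and returns a possibly random parameter $W\in\mathcal W$. For a loss $\ell$, put
\[
\Rtr(w,Z)=\frac1m\sum_{j\le m}\ell(w,s_{Z_j}),\quad
\Rte(w,Z)=\frac1u\sum_{j>m}\ell(w,s_{Z_j}),\quad
R(w)=\frac1n\sum_{i=1}^n\ell(w,s_i).
\]
The quantity $I(W;Z)$ is computed with the dataset fixed. For losses in $[0,B]$, Theorem~1 of \citet{Tang2024} states that
\begin{equation}\label{TL}
\big|\E[\Rte(W,Z)-\Rtr(W,Z)]\big|\le\sqrt{\frac{B^2C_{m,u}\,n\,I(W;Z)}{2mu}},
\end{equation}
where $C_{m,u}=\frac{2n\max(m,u)}{(n-1/2)(2\max(m,u)-1)}\in[1,2]$.

When $u=km$ for an integer $k$, the permutation can be generated in two stages. The \emph{transductive supersample} $\widetilde Z$ is a uniformly random partition of $[n]$ into $m$ ordered rows of size $k+1$. An independent selector $U$ orders each row uniformly, and the first element of each row becomes a training point. The chain rule gives $I(W;U|\widetilde Z)\le I(W;Z)$.

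\subsection{Convex Problems and Information Complexity}
In a \emph{convex problem of dimension $d$}, the set $\mathcal W$ is the unit ball of $\mathbb R^d$, and each $\ell(\cdot,s)$ is convex and $1$-Lipschitz on $\mathbb R^d$. We normalize $\ell(0,s)=1$, so the loss lies in $[0,2]$ on $\mathcal W$.

\begin{definition}
An algorithm is \emph{$\varepsilon$-accurate} if $\E[\Rte(W,Z)]\le\min_{w\in\mathcal W}R(w)+\varepsilon$ for every dataset. The \emph{information complexity} is
\[
\mathfrak I(\varepsilon)=\sup_{\text{problems}}\ \ \inf_{\varepsilon\text{-accurate algorithms}}\ \ \sup_{\text{datasets}}\ I(W;Z),
\]
where the first supremum is over convex problems of dimension $d$ with $K$ labels.
\end{definition}

\section{Main Results}\label{results}

\subsection{Information Complexity of Transductive Convex Learning}

Define the effective dimension $d_\varepsilon=\min\{d,\varepsilon^{-2}\log K\}$.

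\begin{theorem}\label{main}
Suppose that $0<\varepsilon\le\varepsilon_0$ and $u\ge m\ge C(d_\varepsilon+\varepsilon^{-2})\log(1/\varepsilon)$. Then
\begin{equation}\label{formula}
c\,\frac{d_\varepsilon}{m\varepsilon^2}\ \le\ \mathfrak I(\varepsilon)\ \le\ C\,\frac{d_\varepsilon}{m\varepsilon^2}.
\end{equation}
If $u$ is a multiple of $m$, the same holds with $I(W;U|\widetilde Z)$ in place of $I(W;Z)$.
\end{theorem}

For fixed $K$, the assumption on $m$ is within a factor $\log(1/\varepsilon)$ of the usual sample complexity $\varepsilon^{-2}$. In high dimension, Eq.~\eqref{formula} reads $\mathfrak I(\varepsilon)=\Theta(\log K/(m\varepsilon^4))$. The information falls below the inductive barrier $\varepsilon^{-2}$ of \citet{Attias2024}, and it falls below one nat when $m$ is of order $\varepsilon^{-4}\log K$. The formula does not involve $u$, even though the entropy of the split tends to infinity with $u$. Theorem~\ref{main} follows from Theorems~\ref{upper} and~\ref{lower} below.

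\subsection{Upper Bounds for Adaptive Optimization Algorithms}

Convexity is not assumed in this subsection. Let $\Omega=[n]\times\mathcal Y$ be the set of all points with all candidate labels, let $\nu$ be the uniform distribution on $\Omega$, and write $\xi_i=(i,y_i)$. For $\beta>0$, $g:\Omega\to\mathbb R^d$ and $v\in\mathbb R^d$, define
\begin{equation}\label{Q}
Q_{g,v}=\mathop{\rm argmin}_{Q}\Big\{\KL(Q\Vert\nu)+\frac\beta2\Vert Qg-v\Vert^2\Big\},
\end{equation}
where $Q$ ranges over distributions on $\Omega$. This is a strictly convex program in $nK$ variables.

\begin{definition}[Entropic Pseudo-labeling]\label{rule}
At step $t\in[T]$, let $g_t:\Omega\to\mathbb R^d$ be determined by the features and by the earlier draws $A_1,\dots,A_{t-1}$. Compute $\widehat g_t=\frac1m\sum_{j\le m}g_t(\xi_{Z_j})$, draw $A_t\sim Q_{g_t,\widehat g_t}$, and pass $G_t=g_t(A_t)$ to the optimizer. The output $W$ is any function of the features and $A=(A_1,\dots,A_T)$.
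\end{definition}

Typically $g_t(i,y)$ is the gradient, possibly clipped, of $\ell(\cdot,(x_i,y))$ at the current weights. The optimizer may be SGD, AdaGrad, Adam or any other rule, with its initialization and seed fixed. It sees one pseudo-labeled point per step. The true labels enter only through the mean gradient that Eq.~\eqref{Q} tries to match.

\begin{theorem}\label{opt}
For all $m\ge2$ and $u\ge1$, entropic pseudo-labeling satisfies
\begin{equation}\label{traj}
I(W;Z)\le I(A;Z)\le\frac{\beta\min(m,u)}{4m^2}\sum_{t=1}^T\E\Vert g_t(\xi_{Z_1})-g_t(\xi_{Z_n})\Vert^2 .
\end{equation}
If all values of all $g_t$ have norm at most one, then $I(A;Z)\le\beta T\min(m,u)/m^2$, and for every $t\in[T]$,
\begin{equation}\label{bias}
\E\big\Vert\E[G_t\mid Z,A_1,\dots,A_{t-1}]-\widehat g_t\big\Vert^2\le\frac{2\log(2K)}{\beta}+\frac{2T}{m^2}+\frac{21}{m}.
\end{equation}
\end{theorem}

Like the AdaGrad bound in Section~4.5 of \citet{Tang2024}, Eq.~\eqref{traj} is a sum of squared gradient norms along the trajectory. It holds for the unperturbed output and has no explicit dependence on the dimension. In exchange, the training procedure is modified, and Eq.~\eqref{bias} bounds the resulting bias. For gradients of norm at most one and any evaluation loss in $[0,B]$, Eq.~\eqref{TL} gives
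\begin{equation}\label{gap}
\big|\E[\Rte(W,Z)-\Rtr(W,Z)]\big|\le\frac{B\sqrt{2\beta T}}{m}.
\end{equation}

To prove Eq.~\eqref{bias}, we need a distribution that is close to $\nu$ and whose mean gradient is close to $\widehat g_t$. The two obvious candidates fail. The empirical distribution of the training set has divergence $\log(Kn/m)$ from $\nu$, which is unbounded in $u$. That of the full dataset has divergence $\log K$, but its mean can be far from $\widehat g_t$ because $g_t$ was chosen adaptively. We use the posterior distribution of one training point, given the trajectory and half of the training set. Conditioning on part of a sample in this way resembles correlation rounding \citep{Raghavendra2012}.

\subsection{Upper Bounds for Convex Problems}

For a convex problem, let $g_t(i,y)$ be a subgradient of $\ell(\cdot,(x_i,y))$ at $W_t$, selected by a fixed rule. With $\Pi$ the projection onto $\mathcal W$, we run
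\begin{equation}\label{sgd}
W_1=0,\qquad W_{t+1}=\Pi\big(W_t-G_t/\sqrt T\big),\qquad W=\frac1T\sum_{t=1}^TW_t .
\end{equation}

\begin{theorem}\label{upper}
Let $0<\varepsilon\le1/50$, $u\ge m$, $\tau=\varepsilon/50$ and $T=\lceil\tau^{-2}\rceil$.
\begin{enumerate}
\item[(a)] Generate $G_t$ by entropic pseudo-labeling with $\beta=\tau^{-2}\log(2K)$. If $m\ge C\varepsilon^{-2}\log K\log(1/\varepsilon)$, then algorithm~\eqref{sgd} is $\varepsilon$-accurate in every dimension, and $I(W;Z)\le I(A;Z)\le C\log K/(m\varepsilon^4)$.
\item[(b)] Instead draw $G_t\sim\mathcal N(\widehat g_t,\mathbf I_d/d)$. If $m\ge C(d+\varepsilon^{-2})\log(1/\varepsilon)$, then algorithm~\eqref{sgd} is $\varepsilon$-accurate, and $I(W;Z)\le Cd/(m\varepsilon^2)$.
\end{enumerate}
\end{theorem}

The algorithm in (b) is ordinary noisy gradient descent \citep{Bassily2014,Pensia2018}. We include it to cover small dimensions.

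The accuracy in (a) does not follow from Eq.~\eqref{gap}, which would require $m$ of order $\varepsilon^{-3}$. Nor does it follow from uniform convergence, which fails for convex problems in high dimension \citep{Feldman2016}. Following \citet{Carmon2024}, we split the excess loss into a linear part and a nonnegative remainder. The linear part converges uniformly. For the remainder, it suffices to compare test and training errors up to a constant \emph{factor}, and we obtain this from a tail bound on the likelihood ratio of the trajectory.

\subsection{Lower Bounds for Convex Problems}

\begin{theorem}\label{lower}
Let $0<\varepsilon\le\varepsilon_0$ and $u\ge m\ge C\varepsilon^{-2}\log(1/\varepsilon)$. For all $d\ge1$ and $K\ge2$, there is a convex problem with affine losses on which every $\varepsilon$-accurate algorithm satisfies, for some dataset,
\[
I(W;Z)\ge\frac{c}{\varepsilon^2}\min\Big\{1,\frac{d_\varepsilon}{m}\Big\}.
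\]
If $u$ is a multiple of $m$, the same holds for $I(W;U|\widetilde Z)$.
\end{theorem}

Thus the barrier $\varepsilon^{-2}$ persists in transduction as long as $m\le d_\varepsilon$, and Theorem~\ref{main} shows that it disappears shortly afterwards. Theorem~\ref{lower} also implies an inductive lower bound of the kind proved by \citet{Attias2024}, in dimension only $m$. Take $d=m$ and $\log K\ge m\varepsilon^2$, and regard each pair $(x,y)$ as a feature with a dummy label. An algorithm that ignores the new test features is a transductive algorithm for the original problem, so it reveals $c\varepsilon^{-2}$ nats.

We can now measure the reach of Eq.~\eqref{TL}. For a convex problem, it bounds the excess test error by the certificate
\[
\mathfrak B=\E[\Rtr(W,Z)]-\min_{w\in\mathcal W}R(w)+\sqrt{\frac{2C_{m,u}\,n\,I(W;Z)}{mu}} .
\]

\begin{corollary}\label{cert}
Suppose that $u\ge m\ge C$ and $\log K\le\sqrt m$. Over convex problems with $K$ labels and arbitrary dimension,
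\[
\sup_{\text{problems}}\ \inf_{\text{algorithms}}\ \sup_{\text{datasets}}\ \mathfrak B=\Theta\left(\frac{(\log K)^{1/6}}{m^{1/3}}\right).
\]
\end{corollary}

For inductive algorithms, the barrier $\varepsilon^{-2}$ limits the same certificate to $m^{-1/4}$. For fixed $K$, seeing the test features therefore improves the certificate by a power of $m$. It still does not reach the statistical rate $m^{-1/2}$. This limitation concerns information in the whole parameter $W$, and it does not apply to the sample-wise evaluated bounds of \citet{Tang2024}.

\section{Applications}\label{apps}

\subsection{Semi-supervised Learning}
Suppose that two users hold the same unlabeled collection, and each obtains labels for an independently chosen subset. With enough labels, they can train identical weights without exchanging any labels.

\begin{proposition}\label{rep}
Let $0<\varepsilon\le1/50$, $0<\delta<1$ and $u\ge m\ge C\varepsilon^{-4}\delta^{-2}\log K$. Every convex problem, in any dimension, has an $\varepsilon$-accurate algorithm with the following property. On every dataset, two runs with a shared seed and independent splits return the same parameter with probability at least $1-\delta$.
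\end{proposition}

The proof applies correlated sampling to the whole trajectory, and we make no claim about its running time.

\subsection{Transductive Graph Learning}
In node classification the whole graph is visible, so it may be included in each feature $x_i$. Consider first a linear GNN with fixed propagation and propagated features of norm at most $1/\sqrt2$. Its softmax cross-entropy is convex and $1$-Lipschitz in the Frobenius norm of the weights. Theorem~\ref{upper}(a) gives accuracy $\varepsilon$ over the unit ball with $O(\log K/(m\varepsilon^4))$ nats, whatever the size of the graph.

For a deep GNN trained with Adam, let $g_t(i,y)$ be the clipped gradient at node $i$ with candidate label $y$. Take $\beta=\tau^{-2}\log(2K)$. For $T\le m^2\tau^2$, Eq.~\eqref{bias} bounds the root mean square bias relative to the clipped training gradient by $O(\tau+m^{-1/2})$. Eq.~\eqref{gap} bounds the expected gap in zero-one loss by $\sqrt{2T\log(2K)}/(m\tau)$. The gap thus stays small for a number of steps that is quadratic in the number of labeled nodes, for any depth, width and activation function.

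\section{Conclusion}\label{concl}
We have determined the information complexity of transductive convex learning, and shown that visible features and finitely many labels remove the memorization barrier of the inductive theory. The upper bound rests on the stability of an entropic projection and on a multiplicative comparison of training and test errors. Our matching bounds require $u\ge m$ and the lower bound on $m$ in Theorem~\ref{main}, and we do not know whether its factor $\log(1/\varepsilon)$ is needed. In high dimension our formula equals $N^2\log K/m$, where $N=\varepsilon^{-2}$ is the sample complexity. Whether a similar bound holds for every learnable problem with finitely many labels remains open.

\appendix

\section{Lemmas}

We use three standard facts.
\begin{enumerate}
\item[(F1)] For bounded $f$, $\KL(P\Vert Q)\ge\E_Pf-\log\E_Qe^f$ (Donsker--Varadhan).
\item[(F2)] Draw $j$ of $N\ge2$ vectors of norm at most one, without replacement. The expected squared distance between their mean and the mean of all $N$ vectors is at most $\frac{N-j}{j(N-1)}\le\frac1j$.
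\item[(F3)] For real numbers $\phi_1,\dots,\phi_n$, $\E\exp(\sum_{j\le m}\phi_{Z_j})\le(\frac1n\sum_ie^{\phi_i})^m$ \citep[Theorem~4]{Hoeffding1963}.
\end{enumerate}

\begin{lemma}\label{stab}
Let $Q=Q_{g,v}$ and $Q'=Q_{g,v'}$. Then
\[
\KL(Q\Vert Q')+\KL(Q'\Vert Q)\le\frac\beta4\Vert v-v'\Vert^2 .
\]
If all values of $g$ have norm at most one, then also $|\log(Q'/Q)|\le2\beta\Vert v-v'\Vert$ on $\Omega$.
\end{lemma}

\begin{proof}
The minimizer in Eq.~\eqref{Q} has full support, since $p\log p$ has derivative $-\infty$ at zero. Stationarity gives $Q\propto\nu e^{\langle\lambda,g\rangle}$ with $\lambda=\beta(v-Qg)$, and likewise for $Q'$ and $\lambda'$. Hence
\[
\KL(Q\Vert Q')+\KL(Q'\Vert Q)=\langle\lambda-\lambda',Qg-Q'g\rangle=\langle\lambda-\lambda',v-v'\rangle-\frac1\beta\Vert\lambda-\lambda'\Vert^2 .
\]
The right side is at most $\beta\Vert v-v'\Vert^2/4$. It is also nonnegative, so $\Vert\lambda-\lambda'\Vert\le\beta\Vert v-v'\Vert$. If $\Vert g\Vert\le1$ on $\Omega$, the two exponents differ by at most $\Vert\lambda-\lambda'\Vert$, and so do the logarithms of the two normalizing constants.
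\end{proof}

\begin{lemma}\label{swap}
Suppose that the law $P_Z$ of a random variable $A$ given $Z$ depends only on the set $\{Z_1,\dots,Z_m\}$. Let $Z'$ be $Z$ with its first and last entries exchanged, and let $\kappa=\E[\KL(P_Z\Vert P_{Z'})]$. Then $I(A;Z_j|Z_1,\dots,Z_{j-1})\le\kappa$ for $j\le m$, and $I(A;Z)\le\min(m,u)\,\kappa$.
\end{lemma}

\begin{proof}
Fix $j\le m$. Draw $J$ uniformly from $\{j,\dots,n\}$, independently of $Z$, and obtain $Z''$ by exchanging entries $j$ and $J$ of $Z$. Given $Z_1,\dots,Z_j$, the permutation $Z''$ is uniform among those that begin with $Z_1,\dots,Z_{j-1}$. So the conditional averages of $P_Z$ and $P_{Z''}$ are the laws of $A$ given the first $j$ and the first $j-1$ entries of $Z$, respectively. Joint convexity of the divergence gives
\[
I(A;Z_j|Z_1,\dots,Z_{j-1})\le\E[\KL(P_Z\Vert P_{Z''})].
\]
The divergence is zero when $J\le m$, and by symmetry its expectation is $\kappa$ for each value $J>m$. Summing over $j\le m$ yields $I(A;Z)\le m\kappa$. Since $P_Z$ is also determined by the test set, the same argument for the reversed permutation yields $I(A;Z)\le u\kappa$.
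\end{proof}

\section{Proof of Theorem~\ref{opt}}

\begin{proof}
Lemma~\ref{swap} applies to the trajectory $A$. Given $A_1,\dots,A_{t-1}$, the function $g_t$ is the same under $Z$ and $Z'$, and the two targets differ by $(g_t(\xi_{Z_1})-g_t(\xi_{Z_n}))/m$. The chain rule and Lemma~\ref{stab} give
\[
\kappa\le\frac{\beta}{4m^2}\sum_{t=1}^T\E\Vert g_t(\xi_{Z_1})-g_t(\xi_{Z_n})\Vert^2 .
\]
Together with data processing, this proves Eq.~\eqref{traj}. From now on assume $\Vert g_t\Vert\le1$, so that $\kappa\le\beta T/m^2$.

Fix $t$ and put $j=\lfloor m/2\rfloor$. Let $\mathcal F$ be generated by $A_1,\dots,A_{t-1}$ and $Z_1,\dots,Z_j$. Let $\widetilde P$ be the conditional law of $\xi_{Z_{j+1}}$ given $\mathcal F$. By Lemma~\ref{swap} and $n/(n-j)\le2$,
\begin{equation}\label{postKL}
\begin{aligned}
\E[\KL(\widetilde P\Vert\nu)]&=\log(nK)-\log(n-j)+I(A_1,\dots,A_{t-1};Z_{j+1}|Z_1,\dots,Z_j)\\
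&\le\log(2K)+\kappa .
\end{aligned}
\end{equation}

Let $M_1$ and $M_2$ be the averages of $g_t(\xi_{Z_i})$ over $i\le j$ and over $j<i\le m$. Given the training set and the trajectory, the order of the training points is uniform. Since $M_1-M_2=\frac{m}{m-j}(M_1-\widehat g_t)$, fact (F2) gives
\[
\E\Vert M_1-M_2\Vert^2\le\frac{m^2}{j(m-j)(m-1)}\le\frac9m .
\]
Both $g_t$ and $M_1$ are $\mathcal F$-measurable, and $Z_{j+1},\dots,Z_m$ are exchangeable given $\mathcal F$. Hence $\widetilde Pg_t=\E[M_2|\mathcal F]$. A conditional mean minimizes the mean squared error, so
\[
\E\Vert\widetilde Pg_t-M_2\Vert^2\le\E\Vert M_1-M_2\Vert^2 .
\]
Also $\Vert M_2-\widehat g_t\Vert=\frac jm\Vert M_1-M_2\Vert\le\frac12\Vert M_1-M_2\Vert$. The triangle inequality in $L^2$ yields
\begin{equation}\label{postmean}
\E\Vert\widetilde Pg_t-\widehat g_t\Vert^2\le\frac94\cdot\frac9m\le\frac{21}m .
\end{equation}

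Finally, $Q_t=Q_{g_t,\widehat g_t}$ minimizes the objective in Eq.~\eqref{Q}. Comparing it with $\widetilde P$ gives, pointwise,
\[
\Vert Q_tg_t-\widehat g_t\Vert^2\le\frac2\beta\KL(\widetilde P\Vert\nu)+\Vert\widetilde Pg_t-\widehat g_t\Vert^2 .
\]
Here $Q_tg_t=\E[G_t|Z,A_1,\dots,A_{t-1}]$. Taking expectations and using Eqs.~\eqref{postKL} and~\eqref{postmean} proves Eq.~\eqref{bias}.
\end{proof}

\section{Proof of Theorem~\ref{upper}}

\begin{proof}
In case (b), set $A_t=G_t$. Put $\gamma=\log(1/\tau)\ge1$. For $C$ large enough, the assumptions imply $m\ge23T$, and also
\begin{equation}\label{cond}
\text{(a)}\quad m\ge4\gamma\beta,\ \ m^2\ge3\gamma^2\beta T;\qquad\qquad\text{(b)}\quad m^2\ge4\gamma^2dT .
\end{equation}

\medskip\noindent\emph{Step 1: information.}
In case (a), Theorem~\ref{opt} gives $I(A;Z)\le\beta T/m$. In case (b), exchanging one training point moves the Gaussian mean by at most $2/m$, so each step has divergence at most $2d/m^2$. Lemma~\ref{swap} gives $I(A;Z)\le2dT/m$. These imply the stated bounds.

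\medskip\noindent\emph{Step 2: training error.}
Let $w^*$ minimize $R$ over $\mathcal W$. Expanding $\Vert W_t-G_t/\sqrt T-w^*\Vert^2$, using that $\Pi$ is nonexpansive, and summing gives
\[
\frac1T\sum_{t=1}^T\langle G_t,W_t-w^*\rangle\le\frac1{2\sqrt T}\Big(1+\frac1T\sum_{t=1}^T\Vert G_t\Vert^2\Big).
\]
In both cases $\E\Vert G_t\Vert^2\le2$, so the right side has expectation at most $3\tau/2$. The left side of Eq.~\eqref{bias} is at most $3\tau^2$ in case (a), because $m\ge23T$, and it is zero in case (b). By convexity, $\Rtr(W_t,Z)-\Rtr(w^*,Z)\le\langle\widehat g_t,W_t-w^*\rangle$. Since $\Vert W_t-w^*\Vert\le2$ and $\E[\Rtr(w^*,Z)]=R(w^*)$, Jensen's inequality gives
\begin{equation}\label{train}
\E[\Rtr(W,Z)]-R(w^*)\le\tfrac32\tau+2\sqrt3\,\tau\le5\tau .
\end{equation}
The only condition on $m$ used in this step is $m\ge23T$.

\medskip\noindent\emph{Step 3: a multiplicative comparison.}
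Let $P$ and $P'$ be the laws of $A$ for two training sets that differ in one point. Let $Q_t$ and $Q'_t$ be the corresponding laws of $A_t$ given the same past, and put $X_t=\log\frac{dQ'_t}{dQ_t}(A_t)$.

In case (a), Lemma~\ref{stab} and Eq.~\eqref{cond} give $|X_t|\le4\beta/m\le1/\gamma\le1$. Since $x(1-e^{-x})\ge x^2/2$ for $|x|\le1$, the same lemma gives
\[
\tfrac12\E_{Q'_t}[X_t^2]\le\E_{Q'_t}[X_t(1-e^{-X_t})]=\KL(Q'_t\Vert Q_t)+\KL(Q_t\Vert Q'_t)\le\beta/m^2 .
\]
Also $\E_{Q'_t}[X_t]\le\beta/m^2$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we obtain $\E_{Q'_t}[e^{\gamma X_t}]\le\exp(3\gamma^2\beta/m^2)$. In case (b), the Gaussian formula gives
\[
\E_{Q'_t}[e^{\gamma X_t}]=\exp\big((\gamma+\gamma^2)\KL(Q'_t\Vert Q_t)\big)\le\exp(4\gamma^2d/m^2).
\]
In both cases, iteration and Eq.~\eqref{cond} yield $\E_{P'}[\exp(\gamma\sum_tX_t)]\le e$. Hence $P'(\sum_tX_t>2)\le e^{1-2\gamma}\le\tau$. Outside this event $dP'/dP\le e^2$. Therefore
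\begin{equation}\label{mult}
\E_{P'}[f]\le e^2\,\E_P[f]+\tau\qquad\text{for every $f$ with values in }[0,1].
\end{equation}

\medskip\noindent\emph{Step 4: test error.}
By optimality of $w^*$ and the sum rule for subdifferentials, there are subgradients $h_i\in\partial\ell(w^*,s_i)$ whose average $\bar h$ satisfies $\langle\bar h,w-w^*\rangle\ge0$ on $\mathcal W$. Define
\[
\Delta_i(w)=\ell(w,s_i)-\ell(w^*,s_i)-\langle h_i-\bar h,w-w^*\rangle .
\]
Convexity and the Lipschitz condition give $0\le\Delta_i\le6$ on $\mathcal W$. By (F2) and $\Vert W-w^*\Vert\le2$, every algorithm satisfies
\begin{equation}\label{decomp}
\begin{aligned}
\Big|\E[\Rtr(W,Z)]-R(w^*)-\frac1m\sum_{j\le m}\E[\Delta_{Z_j}(W)]\Big|&\le\frac2{\sqrt m},\\
\Big|\E[\Rte(W,Z)]-R(w^*)-\frac1u\sum_{j>m}\E[\Delta_{Z_j}(W)]\Big|&\le\frac2{\sqrt u}.
\end{aligned}
\end{equation}
For our algorithms, symmetry makes the two averages equal to $\E[\Delta_{Z_1}(W)]$ and $\E[\Delta_{Z_n}(W)]$.

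Fix a permutation $z$, and let $z'$ be $z$ with its first and last entries exchanged. Apply Eq.~\eqref{mult} with $P'$ the law under $z$, $P$ the law under $z'$, and $f=\Delta_{z_n}(W)/6$. Since $z'_1=z_n$, averaging over $z$ gives
\[
\E[\Delta_{Z_n}(W)]\le e^2\,\E[\Delta_{Z_1}(W)]+6\tau .
\]
Combining this with Eqs.~\eqref{train} and~\eqref{decomp}, and using $2/\sqrt u\le2/\sqrt m\le\tau/2$, we get
\[
\E[\Rte(W,Z)]-R(w^*)\le e^2(5\tau+\tau/2)+6\tau+\tau/2\le50\tau=\varepsilon .\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{lower} and Theorem~\ref{main}}

\begin{proof}[Proof of Theorem~\ref{lower}]
Assume $\varepsilon\le1/50$ and set
\[
q=\min\Big\{d,\Big\lfloor\frac1{100\varepsilon^2}\Big\rfloor\Big\},\qquad b=\min\{\lfloor\log_2K\rfloor,\lfloor d/q\rfloor\},\qquad D=qb,\qquad\alpha=5\varepsilon\sqrt q .
\]
Then $d_\varepsilon/400\le D\le d$ and $\alpha\le1/2$. The assumption on $m$ gives $u\ge100q$ and $q\log q\le m$.

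Let $\mathcal X=[q]$, and identify $2^b$ of the labels with $\{\pm1\}^b$. Divide the first $D$ coordinates of $w$ into blocks $w_1,\dots,w_q\in\mathbb R^b$. Define
\[
\ell(w,(x,y))=1-\langle w_x,y\rangle/\sqrt b ,
\]
and let the loss be $1$ for the remaining labels. This is a convex problem.

We draw the dataset at random. Let $2r+1=\alpha^{-2}$, and let $\theta=(\theta_{x,l})\in\mathbb R^{q\times b}$ have independent entries with density proportional to $(1-p^2)^{r-1}$ for $p\in[-1,1]$. We identify $\theta$ with a vector in the first $D$ coordinates of $\mathbb R^d$. Each entry has second moment $\alpha^2$ and fourth moment $3/((2r+1)(2r+3))\le3\alpha^4$. By H\"older's inequality its first absolute moment is at least $\alpha/\sqrt3$, so $\E\Vert\theta\Vert\ge\alpha\sqrt{D/3}$. Given $\theta$, draw the points independently. The feature $x_i$ is uniform on $[q]$, and $y_i$ has independent coordinates with mean vector $\theta_{x_i}$. All expectations below include this randomness.

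\medskip\noindent\emph{Step 1: accuracy forces correlation with $\theta$.}
The comparator $\theta/\Vert\theta\Vert$ shows that
\[
\E\Big[\min_{w\in\mathcal W}R(w)\Big]\le1-\frac{\E\Vert\theta\Vert}{q\sqrt b}\le1-\frac{\alpha}{\sqrt{3q}} .
\]
Let $p_x$ be the fraction of test points with feature $x$. The algorithm does not see the test labels, so
\[
\E[\Rte(W,Z)]=1-\frac1{\sqrt b}\,\E\sum_xp_x\langle W_x,\theta_x\rangle .
\]
By Cauchy--Schwarz, $\Vert W\Vert\le1$, and the independence of $(p_x)$ and $\theta$,
\[
\E\sum_x\Big(p_x-\frac1q\Big)\langle W_x,\theta_x\rangle\le\Big(\E\sum_x\Big(p_x-\frac1q\Big)^2\Vert\theta_x\Vert^2\Big)^{1/2}\le\alpha\sqrt{\frac bu}.
\]
Accuracy therefore implies
\begin{equation}\label{corr}
\frac{\E\langle W,\theta\rangle}{q\sqrt b}\ge\frac\alpha{\sqrt{3q}}-\varepsilon-\frac\alpha{\sqrt u}\ge\Big(\frac1{\sqrt3}-\frac15-\frac1{10}\Big)\frac{\alpha}{\sqrt q}\ge\frac{\alpha}{4\sqrt q}.
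\end{equation}

\medskip\noindent\emph{Step 2: fingerprinting.}
Define the scores $a_i=\langle W_{x_i},y_i-\theta_{x_i}\rangle$. Then $\E[a_{Z_j}]=0$ for $j>m$. Condition on $Z$, the features, the training labels and $W$. Suppose that $N$ training points have feature $x$, and that their $l$-th label coordinates sum to $\sigma$. By Beta conjugacy, the conditional mean of $\theta_{x,l}$ is $\sigma/(N+2r)$. The conditional mean of $\sigma-N\theta_{x,l}$ is thus $2r$ times that of $\theta_{x,l}$. Multiply by $W_{x,l}$ and sum over $x$ and $l$. Since $2r\ge3/(4\alpha^2)$, Eq.~\eqref{corr} gives
\begin{equation}\label{finger}
\Gamma:=\sum_{j\le m}\E[a_{Z_j}]=2r\,\E\langle W,\theta\rangle\ge\frac{\sqrt D}{6\alpha}.
\end{equation}

\medskip\noindent\emph{Step 3: second moments.}
Let $\mathcal S$ be either the training set or the test set. Since $\sum_x\Vert W_x\Vert^2\le1$,
\[
\sum_{i\in\mathcal S}a_i^2\le\max_x\sup_{\Vert v\Vert=1}L(x,v),\qquad L(x,v)=\sum_{i\in\mathcal S:\,x_i=x}\langle v,y_i-\theta_x\rangle^2 .
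\]
Given $\theta$ and $x_i=x$, Hoeffding's lemma shows that $\langle v,y_i-\theta_x\rangle$ is sub-Gaussian with variance proxy one. Hence $\exp(\langle v,y_i-\theta_x\rangle^2/4)$ has conditional mean at most $\sqrt2$, and
\[
\E[e^{L(x,v)/4}]\le(1+1/q)^{|\mathcal S|}\le e^{|\mathcal S|/q}.
\]
The unit sphere of $\mathbb R^b$ has a $\frac12$-net with at most $5^b$ points. As $\sqrt{L(x,\cdot)}$ is a seminorm, the supremum of $L(x,\cdot)$ is at most four times its maximum on this net. Bounding the maximum by a sum of exponentials gives
\[
\E\sum_{i\in\mathcal S}a_i^2\le16\big(|\mathcal S|/q+\log q+b\log5\big).
\]
Put $V=32(m+D)/q$. Using $u\ge m$ and $q\log q\le m$, we conclude that
\begin{equation}\label{second}
\sum_{j\le m}\E[a_{Z_j}^2]\le V,\qquad\frac mu\sum_{j>m}\E[a_{Z_j}^2]\le V .
\end{equation}

\medskip\noindent\emph{Step 4: from scores to information.}
For $\lambda>0$, let $\phi_i$ be $\lambda a_i$ clipped to $[-1,1]$. Both $\phi_i^2$ and $|\phi_i-\lambda a_i|$ are at most $\lambda^2a_i^2$. Once $\theta$, the dataset and $W$ are fixed, the $\phi_i$ are constants. For an independent uniform permutation $Z^\circ$, fact (F3) gives
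\begin{equation}\label{mgf}
\log\E_{Z^\circ}\exp\Big(\sum_{j\le m}\phi_{Z^\circ_j}\Big)\le\frac mn\sum_{i=1}^n(e^{\phi_i}-1)\le\frac mn\sum_{i=1}^n(\phi_i+\phi_i^2).
\end{equation}
Let $\bar I$ be the average of $I(W;Z)$ over the random dataset. Given the dataset, $\theta$ is independent of $(W,Z)$. Apply (F1) to the conditional law of $Z$ given $W$ and the dataset, and then average. With Eqs.~\eqref{second} and~\eqref{mgf}, this yields
\[
\bar I\ge\frac un\sum_{j\le m}\E[\phi_{Z_j}]-\frac mn\sum_{j>m}\E[\phi_{Z_j}]-\frac mn\sum_{i=1}^n\E[\phi_i^2]\ge\frac{\lambda\Gamma}2-3\lambda^2V .
\]
Choose $\lambda=\Gamma/(12V)$. By Eq.~\eqref{finger} and $\alpha^2=25\varepsilon^2q$,
\[
\bar I\ge\frac{\Gamma^2}{48V}\ge\frac{c}{\varepsilon^2}\cdot\frac{D}{m+D}.
\]
Some dataset attains at least this average. Since $D\ge d_\varepsilon/400$, the first claim follows.

Now let $u=km$. Given $\widetilde Z$, the training points are independent uniform choices from $m$ disjoint rows of size $n/m$. Applying $\log x\le x-1$ in each row proves Eq.~\eqref{mgf} conditionally on $\widetilde Z$. We then apply (F1) to the law of $U$ given $W$, $\widetilde Z$ and the dataset. The same calculation bounds the average of $I(W;U|\widetilde Z)$ from below.
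\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The assumptions imply $d_\varepsilon\le m$, so Theorem~\ref{lower} gives the lower bound for both measures. For the upper bound, use Theorem~\ref{upper}(b) if $d\le\varepsilon^{-2}\log K$ and Theorem~\ref{upper}(a) otherwise, together with $I(W;U|\widetilde Z)\le I(W;Z)$.
\end{proof}

\section{Proof of Corollary~\ref{cert}}

\begin{proof}
Put $\rho=(\log K/m^2)^{1/6}$. Then $m^{-1/3}/2\le\rho\le m^{-1/4}$ and $\log K/(m\rho^4)=m\rho^2$. The square root in $\mathfrak B$ lies between $\sqrt{2I(W;Z)/m}$ and $\sqrt{8I(W;Z)/m}$.

For the upper bound, run the algorithm of Theorem~\ref{upper}(a) with $\tau=\rho$. For large $m$ we have $m\ge23T$, so Eq.~\eqref{train} bounds the training term by $5\rho$. Theorem~\ref{opt} gives $I(W;Z)\le\beta T/m=O(m\rho^2)$. Hence $\mathfrak B=O(\rho)$.

For the lower bound, let $\varepsilon=c_0\rho$ with a small constant $c_0\le1$. Take the problem of Theorem~\ref{lower} with $d\ge\varepsilon^{-2}\log K$, whose assumptions hold for large $m$. Suppose that an algorithm has $\mathfrak B\le\varepsilon$ on all datasets. By Eq.~\eqref{TL} it is $\varepsilon$-accurate, so on some dataset
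\[
I(W;Z)\ge c\min\Big\{\frac1{\rho^2},\frac{\log K}{m\rho^4}\Big\}=c\,m\rho^2 .
\]
On the other hand, Eq.~\eqref{decomp} and $\Delta_i\ge0$ show that the training term is at least $-2/\sqrt m\ge-\varepsilon$ for large $m$. Thus $I(W;Z)\le2m\varepsilon^2=2c_0^2m\rho^2$. This is a contradiction when $2c_0^2<c$.
\end{proof}

\section{Proof of Proposition~\ref{rep}}

\begin{proof}
We use correlated sampling \citep{Holenstein2009}. On a finite set, there is a rule that takes a shared seed and a distribution $P$ and returns a sample from $P$, such that its outputs on $P$ and $P'$ differ with probability at most $2\,\mathrm{TV}(P,P')$.

The assumptions imply those of Theorem~\ref{upper}(a). Apply the rule to the conditional law $P_Z$ of the trajectory $A\in\Omega^T$ of that algorithm. This leaves the joint law of $(W,Z)$ unchanged, so accuracy is preserved. Let $\bar P=\E[P_Z]$. By the triangle inequality, Pinsker's inequality and Jensen's inequality, two runs with independent splits disagree with probability at most
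\[
4\,\E[\mathrm{TV}(P_Z,\bar P)]\le\sqrt{8I(A;Z)}\le\delta ,
\]
provided that $C$ is large enough.
\end{proof}

\end{document}
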